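# The Price of Backward Transfer in Replay-Free Federated Learning under Gradient Alignment: Matching Lower and Upper Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated model that moves to a new domain should fit that domain without losing the earlier ones, whose data are gone. Xu and Li (2026a) bound forgetting when old and new gradients have cosine at least $\epsilon$, but their retention and convergence results use different step sizes. We determine the cost of obtaining both at once. For $L$-smooth non-convex tasks that are $\epsilon$-aligned at every point, with initial gap $\Delta$ and sub-Gaussian noise $\sigma$, reaching gradient norm $g$ on the new task with expected forgetting $\delta$ takes

$$\Theta\!\left(\frac{L\Delta}{g^2}\Big(\min\{\epsilon^{-1},\Lambda^{1/3}\}+\Lambda\,\frac{\sigma^2}{g^2}\Big)\right),\qquad \Lambda=\frac{\log(1+\epsilon^2\Delta/\delta)}{\epsilon^2},$$

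gradient evaluations. This is tight up to absolute constants whenever $\epsilon$, $\delta/\Delta$ and $g^2/(L\Delta)$ are below an absolute constant. In this range, (i) every replay-free method whose squared gradient norm decays at the usual rate $T^{-1/2}$ over $T$ rounds has worst-case forgetting that does not vanish with $T$; and (ii) for $\epsilon>0$, forgetting $O(1/T)$ is attainable, and the best rate compatible with it is $\epsilon^{-1}\sqrt{\log T/T}$. The matching algorithm uses a randomized server update.

## 1 Introduction

In federated domain-incremental learning (FDIL), clients train a shared model on a sequence of domains and cannot return to earlier data. Two guarantees are wanted. *Convergence* says that the model fits the current domain. *Backward knowledge transfer* (BKT) says that the earlier loss decreases, or rises very little. Without access to that loss, BKT has to come from a relation between the tasks, and a standard choice is a lower bound $\epsilon$ on the cosine between their gradients (Lin et al., 2022).

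Xu and Li (2026a) study both guarantees for SPECIAL, which is FedAvg with a server-side anchor at the previous model. They bound forgetting by $O(1/T)$ after $T$ rounds, with a local step size of order $1/T$. They also state a convergence rate of order $T^{-1/2}$, with a local step size of order $T^{-1/2}$; the underlying bound has an additional non-vanishing residual. This leaves two gaps: (i) no single run is shown to have both properties, and (ii) no lower bound says what a better algorithm could achieve.

> *Given that the tasks are aligned, how much more does it cost to learn the new task without forgetting than simply to learn it?*

Our contributions answer this question up to absolute constants.

- **A lower bound for all replay-free algorithms.** Learning one task costs $\Theta(L\Delta/g^2+L\Delta\sigma^2/g^4)$ gradients (Ghadimi and Lan, 2013; Carmon et al., 2020; Arjevani et al., 2023). Retention multiplies the first term by $\min\{\epsilon^{-1},\Lambda^{1/3}\}$ and the second by $\Lambda$. This holds with identical clients and with a starting model that globally minimizes the earlier loss.

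- **A matching algorithm.** RAFT (Randomized Aggregation by Flow Tracking) attains both factors, including the logarithm. Its randomization is necessary. With exact gradients and $\epsilon=0$, RAFT pays a factor $(\Delta/\delta)^{1/3}$, while every deterministic method pays at least order $(\Delta/\delta)^{1/2}$.

Thus, for small $\epsilon>0$, no algorithm combines the two rates of Xu and Li, and the loss that must be accepted is a factor of order $\sqrt{\log T}$ in convergence.

## 2 Problem Formulation

### 2.1 Replay-Free Learning of a New Task

There are $M$ clients and $K\ge2$ tasks, with losses $f_i=\frac1M\sum_m f_{i,m}$ on $\mathbb R^d$. When task $K$ arrives, the server holds a model $\theta^0$. Write

$$f=f_K\quad\text{(new loss)},\qquad h=\frac1{K-1}\sum_{i<K}f_i\quad\text{(earlier loss)}.$$

A *replay-free algorithm* knows $\theta^0$ and the problem parameters. It queries stochastic gradients of $f$ at adaptively chosen points and returns a model $\hat\theta$. It may use randomness and unlimited memory and computation, but it cannot query $h$. It is *$(g,\delta)$-successful* if

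$$\mathbb E\|\nabla f(\hat\theta)\|^2\le g^2\qquad\text{and}\qquad \mathbb E\,h(\hat\theta)-h(\theta^0)\le\delta .$$

We call the second left-hand side the *forgetting*. On identical clients, a federated method with $T$ rounds, $N$ sampled clients and $E$ local steps is such an algorithm with $NET$ queries. This includes FedAvg and both client-side and server-side anchors.

### 2.2 Task-Start vs. Pointwise Alignment

The BKT theorems of Lin et al. and of Xu and Li compare new gradients with the fixed vector $\nabla h(\theta^0)$. If the earlier tasks have been solved, this vector is zero. The condition is then empty, and the step size those theorems allow is zero.

No algorithm can work from that condition alone. Take $\theta^0=0$, $h(\theta)=\frac L2\theta^2$ and $f(\theta)=\frac L2(\theta-a)^2$, with $\frac L2a^2=\Delta$. By the triangle inequality in $L^2$, any output with $\mathbb E|f'(\hat\theta)|^2\le L\Delta/2$ has forgetting at least $\Delta/4$.

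We therefore compare the two gradients at the same point, as in the positive-correlation condition of Xu and Li (2026a, Corollary D.1). Our hard instances satisfy both forms of alignment.

## 3 The RAFT Algorithm

Along the gradient flow of $f$, no aligned loss increases. RAFT follows this flow as accurately as the tolerance $\delta$ requires. Define

$$\Lambda=\frac{\log(1+\epsilon^2\Delta/\delta)}{\epsilon^2},\qquad D=\min\{\epsilon^{-1},\Lambda^{1/3}\},$$

with $\Lambda=\Delta/\delta$ and $D=\Lambda^{1/3}$ when $\epsilon=0$.

**Federated queries.** One query is one round. The server broadcasts a point to $N$ clients sampled uniformly without replacement. Each returns the mean of $E$ stochastic gradients at that point, and the server averages the replies.

**Server steps.** At a point $x$, the server queries a gradient $G$ and draws $\zeta$ uniformly from $[0,1]$. It then queries a gradient $G'$ at $z=x-\eta\zeta G$ and applies one of two updates:

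$$\text{corrected: }\ x^+=z-\eta(1-\zeta)(G'-G),\qquad\quad \text{midpoint: }\ x^+=x-\eta G'.$$

**Algorithm 1 (RAFT).** Here $C_*$ is a large absolute constant.

1. If $\epsilon^2\Delta\le\delta$, set $\eta=\frac1{100L}\min\big\{(\frac{\delta}{\Delta})^{1/3},\frac{\delta g^2}{\Delta\sigma^2}\big\}$ and $J=\lceil12\Delta/(\eta g^2)\rceil$. For $i=0,\dots,J-1$, obtain $\theta^{i+1}$ from $\theta^i$ by one corrected step.
2. Otherwise set $n=\lceil C_*(D+\Lambda\sigma^2/g^2)\rceil$, $\eta=1/(4Ln)$ and $J=\lceil75L\Delta/g^2\rceil$. For $i=0,\dots,J-1$:
   - Average $n$ fresh queries at $\theta^i$.
   - If the average has norm below $g/2$, set $\theta^{i+1}=\theta^i$.
   - Otherwise obtain $\theta^{i+1}$ from $\theta^i$ by $n$ midpoint steps.
3. Return $\theta^i$ for a uniformly random $i\in\{0,\dots,J-1\}$.

## 4 Theoretical Analysis

We state the assumptions, the lower bound, and then the guarantee for RAFT. Complete proofs are in Appendix C. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$.

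### 4.1 Assumptions

**Assumption 4.1 (Smoothness).** The gradients of $f$ and $h$ are $L$-Lipschitz, and $f(\theta^0)-\inf f\le\Delta$.

**Assumption 4.2 (Alignment).** For some $\epsilon\in[0,1]$ and all $\theta$,
$$\langle\nabla f(\theta),\nabla h(\theta)\rangle\ge\epsilon\,\|\nabla f(\theta)\|\,\|\nabla h(\theta)\|.$$

**Assumption 4.3 (Noise).** Conditionally on the past, a query at $\theta$ returns $\nabla f(\theta)+\xi$, where $\mathbb E\xi=0$ and $\|\xi\|_p\le\sigma\sqrt{p/2}$ for all $p\ge2$.

An *instance* is a problem, in any dimension, that satisfies these assumptions.

### 4.2 A Lower Bound for Backward Knowledge Transfer

**Theorem 4.4 (Lower bound).** *There is an absolute constant $c_0>0$ with the following property. Let $0\le\epsilon\le c_0$, $0<\delta\le c_0\Delta$, $0<g^2\le c_0L\Delta$ and $\sigma\ge0$. If a replay-free algorithm is $(g,\delta)$-successful on every instance, with at most $Q$ queries in expectation, then*

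$$Q\ \ge\ c\,\frac{L\Delta}{g^2}\Big(D+\Lambda\,\frac{\sigma^2}{g^2}\Big).$$

*If the algorithm is deterministic, then also $Q\ge c\,\frac{L\Delta}{g^2}(\epsilon^2+\delta/\Delta)^{-1/2}$, even for $\sigma=0$.*

**Implications.** The hard instances have dimension $O(L\Delta/g^2)$. In them $h\ge0$, and $h$ vanishes near $\theta^0$. Hence task-start alignment holds, and storing the gradient or Hessian of $h$ at $\theta^0$ does not help.

When $\sigma\ge g$, all stochastic gradients can be taken bounded by $C(\sigma+\sqrt{L\Delta})$. With identical clients and $f_1=\dots=f_{K-1}=h$, all six assumptions of Xu and Li (2026a) then hold, with constants independent of $Q$. Alignment also gives $\|\sum_{i\le K}\nabla f_i\|\ge\|\nabla f\|$. So the bound applies to outputs that are required to be stationary for their cumulative objective.

**Remark 4.5 (Relation to prior BKT theory).** The results of Lin et al. (2022) and Xu and Li (2026a,b) bound the forgetting of particular update rules under step-size restrictions. Zheng et al. (2026) bound it through gradient inner products and squared step sizes. We know of no earlier query lower bound under alignment beyond the single-task one. Theorem 4.4 exceeds that bound by the factors $D$ and $\Lambda$, both of which can be arbitrarily large.

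### 4.3 Convergence and Retention of RAFT

**Theorem 4.6 (Upper bound).** *Let $\epsilon\in[0,1]$, $0<\delta\le\Delta$ and $0<g^2\le L\Delta$. RAFT is $(g,\delta)$-successful on every instance and makes at most*

$$C\,\frac{L\Delta}{g^2}\Big(D+\Lambda\,\frac{\sigma^2}{g^2}\Big)$$

*queries. Moreover, $\mathbb Eh(\theta^i)-h(\theta^0)\le\delta$ for every $i\le J$.*

**Implications.** Up to constants, the two theorems give the following costs relative to single-task learning.

| Tolerated forgetting | Factor on $L\Delta/g^2$ | Factor on $L\Delta\sigma^2/g^4$ |
|---|---|---|
| $\delta\ge\epsilon^2\Delta/e$ | $(\Delta/\delta)^{1/3}$ | $\Delta/\delta$ |
| $\delta=\epsilon^2\Delta e^{-r}$, $\ 1\le r\le1/\epsilon$ | $(r/\epsilon^2)^{1/3}$ | $r/\epsilon^2$ |
| $\delta=\epsilon^2\Delta e^{-r}$, $\ r\ge1/\epsilon$ | $1/\epsilon$ | $r/\epsilon^2$ |

Above the threshold $\delta\asymp\epsilon^2\Delta$, a positive cosine is worth no more than a nonnegative one. Below it, forgetting falls at least exponentially in the extra work. Since RAFT does not depend on $h$, it also protects each individual earlier task that is aligned with $f$.

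**Corollary 4.7 (Trade-off at a fixed budget).** *Let $\epsilon\le c_0$, $\sigma>0$ and $R\ge1$. Suppose $g^2=R\,\sigma\sqrt{L\Delta/Q}\le c_0L\Delta$.*

*(i) Every replay-free algorithm that guarantees $\mathbb E\|\nabla f(\hat\theta)\|^2\le g^2$ with $Q$ queries has worst-case forgetting at least*
$$\Delta\min\Big\{c_0,\ \frac{\epsilon^2}{\exp(C\epsilon^2R^2)-1}\Big\}.$$

*(ii) If $R\ge C$ and $Q\ge CL\Delta/\sigma^2$, RAFT gives this guarantee with $Q$ queries and forgetting at most $\Delta\epsilon^2/(\exp(c\epsilon^2R^2)-1)$.*

*At $\epsilon=0$ the fractions are read as their limits.*

Here $R$ is the slowdown relative to the optimal single-task rate. A bounded slowdown leaves forgetting bounded away from zero, however large $Q$ is. For fixed $\epsilon>0$ and $Q\to\infty$, forgetting $\Delta/Q$ requires, and is achieved with, $R\asymp\epsilon^{-1}\sqrt{\log Q}$.

**Corollary 4.8 (Partial participation).** *Suppose client gradients satisfy Assumption 4.3 with parameter $\sigma_L$, and $\|\nabla f_{K,m}-\nabla f\|\le\sigma_G$ everywhere. In the range of Theorem 4.4, RAFT succeeds within*

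$$T\le C\,\frac{L\Delta}{g^2}\left(D+\frac{\Lambda}{g^2}\Big(\frac{\sigma_L^2}{NE}+\frac{M-N}{MN}\,\sigma_G^2\Big)\right)$$

*rounds. Every replay-free federated method needs $T\ge c\,\Lambda L\Delta\sigma_L^2/(NEg^4)$, whatever its local updates are. The round complexity is therefore tight when the $\sigma_L$ term dominates.*

### 4.4 Intuitions and Proof Sketch

1) ***Many forks.*** The hard loss $f$ is a slope with $J\asymp L\Delta/g^2$ successive forks. At each fork, a sideways push with total displacement of order $b\asymp\sqrt{\epsilon^2+\delta/\Delta}$ selects a valley. All $2^J$ endings minimize $f$. However, $h$ rises by order $b^2$ for each fork at which the learner disagrees with the flow. The learner therefore faces $J$ independent sign tests.

2) ***Alignment everywhere.*** Adding one penalty per fork does not give an aligned $h$. Far from the flow, many coordinates can contribute to $\nabla f$ and not to $\nabla h$, and the cosine then decays with $J$. We add two collective terms that switch on only in this situation. They keep the cosine of order $b$ for every $J$.

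3) ***Two ways to be safe.*** The corrected step cancels the first-order effect of discretization, in expectation, on every smooth function at once. When $\epsilon>0$, a whole ball around a point of the flow is safe, and midpoint steps miss this ball with exponentially small probability.

## 5 Conclusion and Limitations

We determined the number of gradients needed for convergence and backward transfer together under alignment. The lower bound requires $\epsilon$ below a small constant that we did not optimize. It does not cover replay buffers or non-local summaries of $h$, and we do not prove optimality of the $\sigma_G$ term.

RAFT needs pointwise alignment and knowledge of the parameters. When $\delta<\epsilon^2\Delta$ it also needs sub-Gaussian noise. It guarantees stationarity for the new task and retention of the earlier loss, which does not imply stationarity of their sum. The paper contains no experiments.

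## References

- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Bakhvalov, N. S. On the approximate calculation of multiple integrals. 1959. Translated in *J. Complexity*, 2015.
- Cao, Y., Lu, J., Wang, L. Complexity of randomized algorithms for underdamped Langevin dynamics. arXiv:2003.09906, 2020.
- Carmon, Y., Duchi, J., Hinder, O., Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Chen, X., Papadimitriou, C., Peng, B. Memory bounds for continual learning. *FOCS*, 2022.
- Cutkosky, A., Mehta, H., Orabona, F. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- Evron, I., Moroshko, E., Ward, R., Srebro, N., Soudry, D. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.
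- Ghadimi, S., Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
- Heinrich, S., Milla, B. The randomized complexity of initial value problems. *J. Complexity*, 2008.
- Kruse, R., Wu, Y. Error analysis of randomized Runge–Kutta methods for differential equations with time-irregular coefficients. *Comput. Methods Appl. Math.*, 2017.
- Kunsch, R. J., Rudolf, D. Optimal confidence for Monte Carlo integration of smooth functions. arXiv:1809.09890, 2018.
- Lin, S., Yang, L., Fan, D., Zhang, J. Beyond not-forgetting: Continual learning with backward knowledge transfer. *NeurIPS*, 2022.
- Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- Shen, R., Lee, Y. T. The randomized midpoint method for log-concave sampling. *NeurIPS*, 2019.
- Tsybakov, A. *Introduction to Nonparametric Estimation*. Springer, 2009.
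- Xu, L., Li, J. Server-proximal aggregation for federated domain-incremental learning under partial participation: Task-uniform convergence and backward transfer. arXiv:2601.22274, 2026a.
- Xu, L., Li, J. Historical gradient reconstruction for adaptive federated continual learning. arXiv:2611.38490, 2026b.
- Zhang, Q., Cutkosky, A. Random scaling and momentum for non-smooth non-convex optimization. arXiv:2405.09742, 2024.
- Zheng, G., et al. Fine-grained analysis of catastrophic forgetting in continual learning via algorithmic stability. arXiv:2610.31551, 2026.

## A Related Work

**Continual learning.** The closest results are those in Remark 4.5. Evron et al. (2022) give worst-case forgetting bounds for sequential linear regression. Chen et al. (2022) prove memory lower bounds in the PAC model. The resource here is the number of gradients of the new task.

**Randomized integration.** The midpoint step and its order $3/2$ are known (Kruse and Wu, 2017; see also Shen and Lee, 2019). Hiding an integral in the signs of many bumps goes back to Bakhvalov (1959). Kunsch and Rudolf (2018) found the optimal dependence on confidence, and our factor $D$ has the form of their bound for Lipschitz integrands. Heinrich and Milla (2008) and Cao et al. (2020) prove lower bounds for approximating solutions of differential equations. Our learner is not asked to approximate a trajectory. Lemma C.1 shows that retention forces it to solve many such integration problems anyway.

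**Other techniques.** Using a random step length to obtain an exact identity for function differences is due to Cutkosky et al. (2023) and Zhang and Cutkosky (2024). The corrected step combines that idea with the gradient-difference correction of optimistic gradient methods. The reduction to sign tests follows Assouad's method (Tsybakov, 2009).

## B Lemmas

**Lemma B.1 (Pinelis, 1994, in moment form).** *Let $\xi_1,\dots,\xi_n$ be martingale differences in $\mathbb R^d$. Suppose that, conditionally on the past, $\|\xi_i\|_p\le s\sqrt p$ for all $p\ge2$. Then $\|\sum_i\xi_i\|_p\le Cs\sqrt{np}$ for all $p\ge2$.*

*Proof.* For $a>0$, the function $\Theta(x)=\cosh(a\|x\|)$ satisfies $\nabla^2\Theta\preceq a^2\Theta I$ and $\Theta(x+v)\le\Theta(x)e^{a\|v\|}$. Taylor's formula gives, conditionally on the past,
$$\mathbb E\,\Theta(x+\xi_i)\le\Theta(x)\,\mathbb E\big(e^{a\|\xi_i\|}-a\|\xi_i\|\big)\le\Theta(x)e^{Ca^2s^2}.$$
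Iterating and applying Markov's inequality gives a sub-Gaussian tail, hence the moment bound. ∎

In the next three lemmas $L=1$, the point $x$ is fixed, and $\gamma=\|\nabla f(x)\|$.

**Lemma B.2 (Corrected step).** *For $\eta\le1/4$, the corrected step satisfies*
$$\mathbb Eh(x^+)\le h(x)+4\eta^2\sigma^2+2\eta^4\gamma^2,\qquad \mathbb Ef(x^+)\le f(x)-\tfrac{\eta}{6}\gamma^2+5\eta^2\sigma^2 .$$

*Proof.* Let $u$ be any $1$-smooth function. For fixed $G$, integration by parts in $\zeta$ gives
$$\mathbb E_\zeta\,u(z)=u(x)-\eta\,\mathbb E_\zeta\big[(1-\zeta)\langle\nabla u(z),G\rangle\big].$$
By smoothness,
$$u(x^+)\le u(z)-\eta(1-\zeta)\langle\nabla u(z),G'-G\rangle+\tfrac{\eta^2}2\|G'-G\|^2 .$$
On taking expectations, the inner products with $G$ cancel. Also
$$\mathbb E\|G'-G\|^2\le6\sigma^2+3\eta^2\,\mathbb E\|G\|^2\le7\sigma^2+3\eta^2\gamma^2 .$$
Therefore
$$\mathbb Eu(x^+)\le u(x)-\eta\,\mathbb E\big[(1-\zeta)\langle\nabla u(z),\nabla f(z)\rangle\big]+4\eta^2\sigma^2+2\eta^4\gamma^2 .$$
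For $u=h$ the inner product is nonnegative. For $u=f$, the inequality $\|\nabla f(z)\|^2\ge\gamma^2/2-\eta^2\|G\|^2$ shows that the expectation on the right is at least $\gamma^2/4-\eta^2(\gamma^2+\sigma^2)/2$. Both claims follow from $\eta\le1/4$. ∎

Let $\Phi$ solve $\Phi'=-\nabla f(\Phi)$ with $\Phi(0)=x$, and put $F(s)=\nabla f(\Phi(s))$. For $0\le s\le1/4$, Grönwall's inequality gives $\|\Phi(s)-x\|\le(e^s-1)\gamma\le0.3\gamma$. On this interval, therefore,

$$0.7\gamma\le\|F(s)\|\le1.3\gamma,\qquad F\text{ is }1.3\gamma\text{-Lipschitz}.\tag{1}$$

**Lemma B.3 (Safe ball).** *Let $r=\epsilon\gamma/10>0$ and $p\ge2$. If a random vector $w$ has $\|w\|_p\le r/e$, then*
$$\mathbb Eh(\Phi(\tfrac14)+w)\le h(x)+2r^2e^{-p},\qquad \mathbb Ef(\Phi(\tfrac14)+w)\le f(x)-\gamma^2/15 .$$

*Proof.* First fix $w$ with $\|w\|\le r$, and let $y(s)=\Phi(s)+4sw$ for $s\in[0,1/4]$. By (1), $\|\nabla f(y)\|\ge0.6\gamma$, so
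$$\|y'+\nabla f(y)\|\le5\|w\|\le\epsilon\|\nabla f(y)\|.$$
Alignment now gives $\frac{d}{ds}h(y(s))\le0$. Thus $h\le h(x)$ on the ball of radius $r$ about $\Phi(\frac14)$.

Let $a=\|\nabla h(\Phi(\frac14))\|$. Moving to the boundary of the ball along this gradient shows that $h(\Phi(\frac14))+ar-r^2/2\le h(x)$. Hence, for every $w$,
$$h(\Phi(\tfrac14)+w)-h(x)\le a(\|w\|-r)+\tfrac12(r^2+\|w\|^2).$$

If $a\ge2r$, the right side has negative expectation, because $\|w\|_2\le r/2$. If $a<2r$, the left side is at most $0$ when $\|w\|\le r$. When $\|w\|>r$ it is at most $2\|w\|^2\le2r^2(\|w\|/r)^p$. This proves the first claim.

For the second, (1) gives $f(\Phi(\frac14))\le f(x)-0.12\gamma^2$. Adding $w$ costs at most $1.3\gamma\|w\|_2+\|w\|_2^2/2\le0.05\gamma^2$ in expectation. ∎

**Lemma B.4 (Midpoint accuracy).** *Let $x_0=x,x_1,\dots,x_n$ be midpoint iterates with $\eta=1/(4n)$. For all $p\ge2$,*
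$$\max_{k\le n}\|x_k-\Phi(k\eta)\|_p\le C\gamma\min\{n^{-1},\sqrt p\,n^{-3/2}\}+C\sigma\sqrt{p/n}.$$
*Moreover, $\mathbb Eu(x_n)\le u(x)+C(\gamma^2+\sigma^2)/n$ for $u\in\{f,h\}$.*

*Proof.* Put $e_k=x_k-\Phi(k\eta)$ and $s_k=(k+\zeta_k)\eta$. Let $\xi_k,\xi_k'$ be the noise in $G_k,G_k'$. Then
$$e_{k+1}-e_k=-\eta\xi_k'+d_k-\eta\big(\nabla f(z_k)-F(s_k)\big),\qquad d_k=\int_{k\eta}^{(k+1)\eta}F(s)\,ds-\eta F(s_k).$$
The $d_k$ are independent and centered, and $\|d_k\|\le2\gamma\eta^2$ by (1). Also
$$z_k-\Phi(s_k)=e_k-\eta\zeta_k\big(G_k-F(k\eta)\big)+\int_{k\eta}^{s_k}\big(F(s)-F(k\eta)\big)ds,$$
which has norm at most $2\|e_k\|+\eta\|\xi_k\|+\gamma\eta^2$.

Let $\bar e=\max_k\|e_k\|_p$, which is finite. Summing the increments and applying Lemma B.1 gives
$$\bar e\le C\eta\sigma\sqrt{np}+C\gamma\eta^2\min\{n,\sqrt{np}\}+\tfrac14\big(2\bar e+\eta\sigma\sqrt p+\gamma\eta^2\big).$$
Rearranging proves the first claim.

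With $p=2$, that claim and (1) give $\|G_k\|_2+\|G_k'\|_2\le C(\gamma+\sigma)$. By smoothness,
$$u(x_{k+1})\le u(x_k)-\eta\langle\nabla u(z_k),G_k'\rangle+\eta^2\big(\|G_k\|^2+\|G_k'\|^2\big).$$
The inner product has nonnegative expectation. Summing over $k$ proves the second claim. ∎

## C Complete Proofs

### C.1 The Hard Pair of Tasks

We use small absolute constants $\kappa$, $\mu$ and $c_1$, chosen in that order. Constants written $C$ in this subsection do not depend on $\mu$ or $c_1$.

Fix integers $J\ge1$ and $1\le k\le n$, and a number $0<b\le c_1k/n^2$. The hidden data are a matrix $X\in\{\pm1\}^{J\times n}$ whose $j$th row has sum $s_jk$, where $s_j\in\{\pm1\}$. Write $\theta=(t,y_1,\dots,y_J)$, and take $\theta^0=0$.

**Profiles.** Let $\chi(u)=\sin^2(\pi u/2)$ on $[0,1]$, with $\chi=0$ to the left and $\chi=1$ to the right. Its derivative is Lipschitz, and $\chi'^2=\pi^2\chi(1-\chi)$. Put

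$$V(r)=\chi\big(\tfrac{r-1}7\big),\qquad U(r)=\chi\big(\tfrac{r-2}4\big),\qquad A(v)=v\,\big(1-\chi(5v-2)\big),$$

$$\alpha_j(t)=\chi(t-3j+2),\qquad \rho_j(t)=\chi\big(\tfrac{t-3j+3}3\big).$$

The $j$th *window* is $(3j-2,3j-1)$. At a given point, index $j$ is *active* if $t$ lies in its window and *idle* otherwise. At most one index is active.

**Pushes.** Fix a smooth function $\Pi$ supported in $(0,1)$ with integral $1$. Let $C_\Pi\ge1$ bound $|\Pi|$, $|\Pi'|$ and $|\Pi''|$. Define

$$\beta_j(t)=\frac{10bn}k\sum_{i=1}^nX_{j,i}\,\Pi\big(n(t-3j+2)-i+1\big),\qquad \nu=\frac{10\,C_\Pi\,bn}k .$$

Then $\beta_j$ is supported in window $j$, and $\int\beta_j=10bs_j$. For small $c_1$,

$$|\beta_j|\le\nu,\qquad|\beta_j'|\le\nu n\le1,\qquad|\beta_j''|\le1/\nu,\qquad10b\le\nu,\qquad\nu^2\le\mu b.\tag{2}$$

**The losses.** Set $z_j=y_j/b$ and $x_j=\big(y_j-\int_{-\infty}^t\beta_j\big)/b$. Define

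$$v_j=(1-\alpha_j)\,V(|z_j|)+\alpha_j\,V\big(\big||z_j|-10\big|\big),$$

$$u_j=2\,U(|x_j|-\rho_j)-\alpha_j\big[1-U(|x_j+20s_j|-\rho_j)\big].$$

Before its window, $v_j$ has one valley, centered at $z_j=0$. After the window it has two, centered at $z_j=\pm10$. The function $u_j$ has a valley at height $0$ that moves with the push. It acquires a second valley, at height $1$, on the wrong side.

Let $\varphi$, $\psi$ and $\phi$ vanish at $0$ and have derivatives

$$\varphi'(t)=-1+\chi(t-3J),\qquad\psi'(y)=1-\chi(|y|/\nu-4),\qquad\phi'(S)=\chi(b^2S-1).$$

Note that $|\psi|\le5\nu$. With $S_-=\sum_jA(v_j)$ and $S_+=\sum_jA(1-v_j)$, the two losses are

$$f=\varphi(t)+\mu b^2\sum_jv_j-\sum_j\beta_j(t)\psi(y_j),\qquad h=b^2\Big[\sum_ju_j+\kappa\phi(S_-)-\kappa\phi(S_+)\Big].$$

We call the last two terms of $h$ the *collective terms*.

**Lemma C.1.** *There are absolute constants $C_0,c_2>0$ such that:*

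*(a) $f$ and $h$ are $C_0$-smooth.*

*(b) $f(0)-\inf f\le5J$, and $\partial_tf\le-1/2$ whenever $t\le3J$.*

*(c) $h\ge0$, and $h=0$ when $t\le1$ and $\max_j|y_j|\le b$. If $t>3J$, then $h\ge\frac{b^2}2\,\#\{j:s_jy_j\le0\}$.*

*(d) Everywhere, $\langle\nabla f,\nabla h\rangle\ge c_2b\,\|\nabla f\|\,\|\nabla h\|$, and both gradients have norm at most $C\sqrt J$.*

*Proof.* **(a)** Each absolute value has its kink where the enclosing profile is locally constant. So all the functions have locally Lipschitz gradients, and it suffices to bound second derivatives almost everywhere.

By (2), each of $b^2v_j$, $b^2u_j$, $b^2A(v_j)$, $b^2A(1-v_j)$ and $\beta_j\psi(y_j)$ has second derivatives in $(t,y_j)$ bounded by $C$. Each varies with $t$ only on $(3j-3,3j)$. The Hessian of a sum over $j$ is therefore diagonal apart from one $2\times2$ block, and has norm at most $C$.

It remains to bound $b^2|\phi''(S)|\,\|\nabla S\|^2$ for $S=S_\pm$. A nonnegative function $a$ on $\mathbb R$ with $C$-Lipschitz derivative satisfies $a'^2\le2Ca$. Applying this to each summand of $S$, as a function of $z_j$, gives $\|\nabla S\|^2\le Cb^{-2}S+C$. Since $|\phi''|\le Cb^2$, and $\phi''=0$ for $S>2b^{-2}$, the product is at most $C$.

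**(b)** We have $f(0)=0$ and $f\ge-3J-1-5\nu^2\ge-5J$. For $t\le3J$,

$$|\partial_tf+1|\le C\mu b^2+5\nu\le1/2.\tag{3}$$

**(c)** For idle $j$, let $r_j$ be the distance from $z_j$ to the nearest valley center of $v_j$. Then $v_j=V(r_j)$. We use the numerical facts $V(4)<2/5$, $V(5)>3/5$ and $2U(3)>1/4$.

The two valleys of $u_j$ have radius at most $7$, and their centers are $20$ apart. So $u_j\ge0$ everywhere, and $u_j\ge1$ when $|x_j|\ge7$.

If $j$ is idle and $A(1-v_j)>0$, then $v_j>2/5$. This gives $r_j\ge4$ and hence $u_j\ge1/4$. Since $A\le1$ and $\phi(S)\le\max\{S-1,0\}$,
$$\phi(S_+)\le\sum_{j\text{ idle}}A(1-v_j)\le4\sum_ju_j .$$
For $\kappa\le1/8$ it follows that $h\ge\frac{b^2}2\sum_ju_j\ge0$.

If $t>3J$ and $s_jy_j\le0$, then $|x_j|\ge10$, so $u_j\ge1$. In the stated neighborhood of the origin, all $u_j$ and both $S_\pm$ vanish.

**(d)** Fix a point. We treat the idle coordinates first, and then $t$ together with the active coordinate.

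*Step 1: idle coordinates.* For idle $j$, let $w_j=\partial v_j/\partial z_j$, so that $w_j^2=\frac{\pi^2}{49}v_j(1-v_j)$.

The derivative $\partial u_j/\partial z_j$ vanishes unless $r_j\in[2,7]$. On that range $|w_j|\ge c$, and the two derivatives never have opposite signs. Thus $\partial u_j/\partial z_j=a_j^0w_j$ with $0\le a_j^0\le C$, where we take $a_j^0=0$ for $r_j\notin[2,7]$. For $r_j\in[4,5]$ we have $r_j-\rho_j\in[3,5]$, so $a_j^0\ge c$. Differentiating the losses gives

$$\partial_{y_j}f=\mu bw_j,\qquad\partial_{y_j}h=b\,a_jw_j,\qquad a_j=a_j^0+\kappa\phi'(S_-)A'(v_j)+\kappa\phi'(S_+)A'(1-v_j).$$

There are three cases.

- If $v_j<2/5$, then $a_j=a_j^0+\kappa\phi'(S_-)$, $\ w_j^2\asymp A(v_j)$, and $A(1-v_j)=0$.
- If $v_j>3/5$, then $a_j=a_j^0+\kappa\phi'(S_+)$, $\ w_j^2\asymp A(1-v_j)$, and $A(v_j)=0$.
- Otherwise $r_j\in[4,5]$ and $w_j^2\asymp1$. We fix $\kappa$ so small that $a_j\ge c$ in this case.

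In particular, $0\le a_j\le C$. With sums over idle $j$, define

$$P=\sum a_jw_j^2,\qquad H^2=\sum a_j^2w_j^2,\qquad W^2=\sum w_j^2,\qquad\omega=\phi'(S_-)+\phi'(S_+).$$

In each of the three cases, $\phi'(S_-)A(v_j)$ and $\phi'(S_+)A(1-v_j)$ are at most $Ca_jw_j^2$. The active index contributes at most $1$ to $S_\pm$, and $\phi'(S)=0$ unless $S>b^{-2}\ge2$. Summing therefore gives

$$\phi'(S_\pm)\,S_\pm\le CP,\qquad\omega\le Cb^2P.\tag{4}$$

Since $S\le2b^{-2}+\phi'(S)S$, we obtain

$$W^2\le C(P+S_-+S_+)\le C(P+b^{-2}).\tag{5}$$

From $a_j\le C$ we have $H\le C\sqrt P$. For a second bound, split the indices according to $r_j$. Those with $r_j\in[2,7]$ contribute at most $\sum a_j|w_j|\le CP$ to $H$. The others have $a_j^0=0$ and contribute at most $C\sum_\pm\phi'(S_\pm)\sqrt{S_\pm}$, which is at most $CP$ by (4). Hence

$$H\le C\min\{P,\sqrt P\}.\tag{6}$$

The idle coordinates contribute exactly $\mu b^2P$ to $\langle\nabla f,\nabla h\rangle$.

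*Step 2: the remaining coordinates.* Regard $u_j$ as a function of $(t,x_j)$, and let $\lambda=-\sum_j\partial_tu_j$ with the $x_j$ held fixed. Since $\alpha_j$ and $\rho_j$ are nondecreasing, $0\le\lambda\le C$. Also $\lambda=0$ for $t\ge3J$.

If no index is active, then $\partial_th=-b^2\lambda$, and the $t$ coordinate contributes $b^2\lambda$ to the inner product.

Suppose $j$ is active, and let $q=\partial u_j/\partial x_j$. In the window $\rho_j'\ge1/3$, so the formula for $u_j$ gives $\lambda\ge\rho_j'|q|\ge|q|/3$. Leaving out the collective terms,
$$\partial_th=-b^2\lambda-b\beta_jq,\qquad\partial_{y_j}h=bq .$$
These derivatives contribute

$$-b^2\lambda\,\partial_tf+bq\,\big(\partial_{y_j}f-\beta_j\,\partial_tf\big)\tag{7}$$

to the inner product. If $q\ne0$, then $|x_j|\le27$, so $|y_j|\le\nu+27b\le4\nu$ and $\psi'(y_j)=1$. In that case $|\partial_{y_j}f+\beta_j|\le C\mu b$. By (2) and (3),
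$$|\partial_{y_j}f-\beta_j\partial_tf|\le C\mu b+\nu\,|\partial_tf+1|\le C\mu b .$$
Thus (7) is at least $b^2\lambda/2-C\mu b^2\lambda$. We fix $\mu$ so small that this is at least $b^2\lambda/4$.

The collective terms change each of $\partial_th$ and $\partial_{y_j}h$ by at most $Cb\omega$. Both $|\partial_tf|$ and $|\partial_{y_j}f|$ are at most $2$. By (4), the inner product changes by at most $Cb^3P$. This is at most $\mu b^2P/2$ when $c_1$ is small.

*Step 3: the cosine.* In all cases,

$$\langle\nabla f,\nabla h\rangle\ge\tfrac\mu4\,b^2(\lambda+P).\tag{8}$$

By (5) and the derivatives computed above,
$$\|\nabla f\|\le C(1+\sqrt P),\qquad\|\nabla h\|\le Cb(\lambda+\omega+H).$$
If $P\le1$, then (4) and (6) bound the product of these norms by $Cb(\lambda+P)$. If $P>1$, then $\lambda,\omega\le C$ and (6) bound it by $CbP$. Comparing with (8) proves alignment. The norm bounds follow from $P\le CJ$. ∎

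### C.2 Proof of Theorem 4.4

**Scaling.** Put
$$\upsilon=\frac{16C_0g^2}L,\qquad J=\Big\lfloor\frac\Delta{5\upsilon}\Big\rfloor,\qquad b^2=C_3\Big(\epsilon^2+\frac\delta\Delta\Big),\qquad C_3=\max\{1280e,\ c_2^{-2}\}.$$
For small $c_0$ we have $J\ge\Delta/(10\upsilon)$, and $b$ is below any required absolute constant.

Replace $f$ and $h$ by $\upsilon f(4g\theta/\upsilon)$ and $\upsilon h(4g\theta/\upsilon)$. By Lemma C.1, Assumptions 4.1 and 4.2 hold. We keep the unscaled coordinates $(t,y)$. Then $\|\nabla f\|\ge2g$ whenever $t\le3J$.

Let $\ell=1+\log(1+\epsilon^2\Delta/\delta)$. The inequality $\frac{\log(1+x)}x\le\frac{1+\log(1+x)}{1+x}$ for $x>0$ gives

$$\ell/b^2\ge\Lambda/C_3.\tag{9}$$

**Reduction to sign tests.** Draw $s$ uniformly from $\{\pm1\}^J$. Given $s$, draw the rows of $X$ independently and uniformly subject to their sums. Let $\mathbb P_s$ be the law of the run given $s$. Let $Q_j$ count the queries in window $j$, and put $\bar Q=Q/J$.

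We describe two oracles below. Both have the following property for some number $\iota$, where $s'$ denotes $s$ with $s_j$ flipped.

> $(\ast)$ Given the past, an answer outside window $j$ has the same law under $s$ and $s'$. Each of the first $\lfloor8\bar Q\rfloor$ answers inside window $j$ has conditional Kullback–Leibler divergence at most $\iota$.

We claim that $(\ast)$ implies

$$32\,\bar Q\,\iota\ge\ell.\tag{10}$$

Write $(\hat t,\hat y)$ for the output. Markov's inequality gives $\mathbb P_s(\hat t>3J)\ge3/4$. Define
$$p_{s,j}=\mathbb P_s(\hat t>3J,\ s_j\hat y_j\le0).$$
At least half of all pairs $(s,j)$ have $\mathbb E_sQ_j\le2\bar Q$, and hence $\mathbb P_s(Q_j>8\bar Q)\le1/4$. For such a pair, either $p_{s,j}\ge1/4$, or the event
$$\mathcal G=\{\hat t>3J,\ s_j\hat y_j>0,\ Q_j\le8\bar Q\}$$
has $\mathbb P_s(\mathcal G)\ge1/4$.

In the second case, stop the algorithm if it tries to exceed $8\bar Q$ queries in window $j$. The stopped transcript, together with the random seed, determines $\mathcal G$. By the chain rule, its laws under $s$ and $s'$ have divergence at most $8\bar Q\iota$. Data processing gives
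$$\mathbb P_s(\mathcal G)\log\frac1{\mathbb P_{s'}(\mathcal G)}\le8\bar Q\iota+\log2 .$$
Since $p_{s',j}\ge\mathbb P_{s'}(\mathcal G)$, in both cases $p_{s,j}+p_{s',j}\ge\frac1{16}e^{-32\bar Q\iota}$.

The average of $p_{s,j}$ over all pairs is therefore at least $\frac1{64}e^{-32\bar Q\iota}$. By Lemma C.1(c),
$$\delta\ \ge\ \frac{\upsilon Jb^2}{128}\,e^{-32\bar Q\iota}\ \ge\ \frac{\Delta b^2}{1280}\,e^{-32\bar Q\iota}.$$
This yields (10) by the choice of $C_3$.

**The noise term.** Let $\sigma>0$, and take $n=k=1$, so that $X_{j,1}=s_j$. In window $j$, the gradient $\nabla f$ is affine in $s_j$ and does not depend on the other signs. By (2), the coefficient of $s_j$ has norm at most $Cgb$. Outside the windows, $\nabla f$ does not depend on $s$.

In window $j$, let the oracle replace $s_j$ by a fresh variable $Z\sim\mathcal N(s_j,\Gamma^2)$, where $\Gamma=c\sigma/(gb)$. For small $c$, Assumption 4.3 holds. Property $(\ast)$ holds with $\iota=2/\Gamma^2$. By (9) and (10),
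$$\bar Q\ \ge\ c\,\frac{\ell\sigma^2}{b^2g^2}\ \ge\ c\,\Lambda\,\frac{\sigma^2}{g^2}.$$

If $\sigma\ge g$, then $\Gamma\ge2$, and we may instead take $Z\in\{\pm\Gamma\}$ with mean $s_j$. For Bernoulli laws with parameters $a,a'\in[1/4,3/4]$,

$$\mathrm{KL}(a\,\|\,a')\le\frac{(a-a')^2}{a'(1-a')}\le\frac{16}3(a-a')^2.\tag{11}$$

So $\iota=6/\Gamma^2$ is valid, and the same bound follows. All stochastic gradients are then bounded by $C(\sigma+g\sqrt J)\le C(\sigma+\sqrt{L\Delta})$.

**The exact-gradient term.** Exact gradients satisfy Assumption 4.3 for every $\sigma$. Let $n$ be the largest even integer not exceeding
$$\min\{c_1/(16b),\ (\ell/b^2)^{1/3}\}.$$
For small $c_0$, we have $n\ge16$. Let $k$ be the least even integer with $k\ge bn^2/c_1$. Then
$$b\le c_1k/n^2,\qquad k\le n/16+2\le n/4,\qquad k^2\le C(b^2n^4+1)\le C\ell n .$$

A query depends on at most one entry of $X$, which we reveal to the algorithm. Suppose $\bar Q\le n/64$. After $r\le n/8$ entries of a row have been revealed, at least $n/4$ entries of each sign remain. A new entry therefore equals $+1$ with probability in $[1/4,3/4]$. Flipping $s_j$ changes this probability by $k/(n-r)\le8k/(7n)$. A repeated entry gives no information.

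By (11), property $(\ast)$ holds with $\iota=7k^2/n^2\le C\ell/n$. Then (10) gives $\bar Q\ge cn$. This conclusion also holds if $\bar Q>n/64$.

Finally, $1/b\ge c\min\{\epsilon^{-1},\sqrt{\Delta/\delta}\}$ and $\Lambda^{1/3}\le\sqrt{\Delta/\delta}$. Together with (9), these give $n\ge cD$. Taking the larger of the two bounds on $\bar Q$ and multiplying by $J\ge cL\Delta/g^2$ proves the first claim.

**Deterministic algorithms.** Let $n$ be the largest multiple of $8$ not exceeding $c_1/(4b)$, and let $k=n/4$. In each row, answer the first $n/2$ distinct requested entries with alternating signs. Both row sums $\pm k$ remain possible. If more entries are requested, complete that row with $s_j=1$.

If $Q\le Jn/4$, at least $J/2$ rows are still undecided when the algorithm stops. Complete them so that $s_j\hat y_j\le0$. Then either $\|\nabla f(\hat\theta)\|\ge2g$, or the forgetting is at least $\upsilon Jb^2/4\ge\Delta b^2/40>\delta$. Hence $Q>Jn/4\ge cJ/b$. ∎

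### C.3 Proof of Theorem 4.6

Dividing both losses by $L$, we may assume $L=1$. Write $\gamma_i=\|\nabla f(\theta^i)\|$.

**Case $\epsilon^2\Delta\le\delta$.** Summing the second inequality of Lemma B.2 gives

$$\eta\sum_{i<J}\mathbb E\gamma_i^2\le6\Delta+30\eta^2\sigma^2J.\tag{12}$$

Thus $\mathbb E\|\nabla f(\hat\theta)\|^2\le g^2/2+30\eta\sigma^2\le g^2$. Summing the first inequality and using (12) gives, for every $i\le J$,
$$\mathbb Eh(\theta^i)-h(\theta^0)\le5\eta^2\sigma^2J+12\eta^3\Delta .$$
Since $J\le13\Delta/(\eta g^2)$, the right side is at most $0.65\,\delta+12\cdot10^{-6}\,\delta\le\delta$.

In this case $\Lambda\ge(\log2)\Delta/\delta$ and $D\ge c(\Delta/\delta)^{1/3}$. The $2J$ queries are therefore within the stated bound.

**Case $\epsilon^2\Delta>\delta$.** Put $p=2+\log(1+\epsilon^2\Delta/\delta)$, so that $p\le4\epsilon^2\Lambda$. The choice of $n$ gives

$$\min\{n^{-1},\sqrt p\,n^{-3/2}\}\le2\epsilon/C_*,\qquad\sigma\sqrt{p/n}\le2\epsilon g/\sqrt{C_*}.\tag{13}$$

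Condition on the history up to $\theta^i$. By Lemma B.1 and Markov's inequality, the averaged gradient errs by at least $g/4$ with probability at most
$$\pi_0=\big(C\epsilon/\sqrt{C_*}\big)^p\le C\epsilon^2e^{-p}/C_*\le1/2,$$
provided $C_*$ is large.

Suppose $\gamma_i\ge g/4$. By (13) and Lemma B.4, the error after $n$ midpoint steps has $L^p$ norm at most $\epsilon\gamma_i/(10e)$. So Lemma B.3 applies whenever the algorithm moves. If $\gamma_i\ge3g/4$, it moves with probability at least $1/2$.

Suppose $\gamma_i<g/4$. The algorithm moves with probability at most $\pi_0$. Since $n\ge\max\{1,\sigma^2/g^2\}$, Lemma B.4 shows that a move raises each of $f$ and $h$ by at most $Cg^2$ in expectation. For large $C_*$, the overall expected increase is at most $\epsilon^2e^{-p}g^2/1000$.

Combining these cases, the conditional expectations satisfy
$$\mathbb Ef(\theta^{i+1})\le f(\theta^i)-\frac{\gamma_i^2}{30}\,\mathbf 1\{\gamma_i\ge\tfrac34g\}+\frac{g^2}{1000},$$
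$$\mathbb Eh(\theta^{i+1})\le h(\theta^i)+\epsilon^2e^{-p}\Big(\frac{\gamma_i^2}{50}+\frac{g^2}{1000}\Big).$$

Since $\gamma_i^2\,\mathbf 1\{\gamma_i\ge\frac34g\}\ge\gamma_i^2-\frac9{16}g^2$, the first inequality sums to
$$\sum_{i<J}\mathbb E\gamma_i^2\le30\Delta+0.6\,Jg^2\le Jg^2 .$$
This is the convergence claim. Using $Jg^2\le76\Delta$, the second inequality sums to
$$\mathbb Eh(\theta^i)-h(\theta^0)\le2\epsilon^2e^{-p}\Delta\le\delta$$
for every $i\le J$. At most $3nJ$ queries are made. ∎

### C.4 Proofs of the Corollaries

*Corollary 4.7.* Here $L\Delta\sigma^2/g^4=Q/R^2$. If the forgetting is at most some $\delta\in(0,c_0\Delta]$, Theorem 4.4 gives $\Lambda\le CR^2$. Solving for $\delta$ proves (i).

For (ii), the stated $\delta$ has $\Lambda=cR^2$, and $\delta\le\Delta$ for large $R$. Theorem 4.6 then uses at most $C(\sqrt{QL\Delta}/\sigma+cQ)$ queries. This is at most $Q$ when $c$ is small and $Q\sigma^2/(L\Delta)$ is large. ∎

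*Corollary 4.8.* By Lemma B.1, averaging $NE$ stochastic gradients gives local noise with $L^p$ norm at most $C\sigma_L\sqrt{p/(NE)}$.

For the sampling error, the vectors $\nabla f_{K,m}-\nabla f$ sum to zero, so the error vanishes when $N=M$. For $N<M$, let $Y_i$ be the sum of the first $i$ sampled vectors. Then $\mathbb E[Y_N\mid\text{first }i\text{ draws}]=\frac{M-N}{M-i}Y_i$. The $i$th increment of this martingale is $\frac{M-N}{M-i}$ times the centered $i$th draw, so it has norm at most $2\sigma_G$.

Apply Lemma B.1 to the sample or to its complement, whichever is smaller. This gives
$$\|Y_N\|_p\le C\sigma_G\sqrt{p\min\{N,M-N\}}\le C\sigma_G\sqrt{pN(M-N)/M}.$$
One round therefore satisfies Assumption 4.3 with
$$\sigma^2=C\Big(\frac{\sigma_L^2}{NE}+\frac{M-N}{MN}\,\sigma_G^2\Big),$$
and Theorem 4.6 gives the upper bound. The lower bound is Theorem 4.4 with identical clients, $\sigma=\sigma_L$ and $Q=NET$. ∎
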